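# Removing a layer of CoRD neurons: a quasi-polynomial simulation for Gaussian inputs and a sharp size bound on integer grids

Claude

*Autonomous unpublished manuscript*

## Abstract

A CoRD network is a three-layer perceptron in which each second-layer neuron implements a convex recursive deletion (CoRD) region, for instance a convex polytope. Its size is its number of neurons plus the total weight of its output neuron. The weights in the first two layers are unrestricted.

We prove that, for standard Gaussian inputs in $\mathbf R^n$, the CoRD layer can be removed at quasi-polynomial cost. The output sum of a CoRD network of size $S$ is within $\delta$, in mean, of the output sum of a two-layer perceptron of size $\exp(\mathrm{polylog}(Sn/\delta))$. Polynomial cost is impossible.

We also determine the cost of a specific problem. On the grid $\{0,\dots,q-1\}^n$, with $n$ even and $n^3\le q\le 2^{\sqrt n}$, the least CoRD network for the inner product modulo 2 has size $q^{\Theta(\sqrt n)}$. An unrestricted three-layer perceptron needs only size $O(nq)$. Binary inputs are not covered.

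## §1 Introduction

A *neuron* outputs 1 on a half-space of its input space and 0 elsewhere. The output neuron of a perceptron thresholds a sum
$$F=w_0+w_1y_1+\dots+w_ry_r$$
of the outputs $y_i$ of the preceding layer. We call $F$ the *output sum*. In a *two-layer perceptron* the $y_i$ are indicators of half-spaces of $\mathbf R^n$.

The *size* of a network is its number of neurons plus $\sum|w_i|$. All other weights are arbitrary real numbers and are not counted. The network *implements* a coloring if $F\ge1$ on the Black points and $F\le-1$ on the White ones. Integer output weights can be brought to this form by doubling them and shifting the threshold.

**CoRD Networks**

A *polytope with $M$ faces* is an intersection of at most $M$ open or closed half-spaces. It may be unbounded. A *CoRD region* is a set with indicator
$$1_{C_1}-1_{C_2}+1_{C_3}-\cdots,$$
where $C_1\supset C_2\supset\cdots$ is a finite nest of polytopes. Shonkwiler [2] showed that two layers implement every such region. Cabrelli, Molter and Shonkwiler [1] gave explicit weights, and observed that a third layer yields disjoint unions of these regions. We ask how much that third layer adds.

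A *CoRD network* has $m$ first-layer neurons, a second layer whose neurons implement CoRD regions formed from the two sides of these $m$ neurons, and an arbitrary output neuron. This includes the construction of [1] and the usual design in which the second layer forms intersections. A nest formed from $m$ neurons has at most $m+1$ distinct nonempty members. Hence a CoRD network of size $S$ has
$$F=\sum_P c_P1_P,\qquad \sum_P|c_P|\le S^2, \tag{1.1}$$
where $P$ runs over at most $S^2$ polytopes with $S$ faces.

Exponential lower bounds for two layers go back to Hajnal et al. [3] for binary inputs. For approximation on real inputs they are due to Eldan and Shamir [4] and Daniely [5]. Recently Tomar [6] treated threshold gates under a linear or low-degree polynomial output. Safran [7] separated deeper ReLU networks, using targets with exponentially many hard points. Circuits with AND and OR gates above threshold gates are studied in [8].

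To treat (1.1) term by term, one must control a polytope with error about $S^{-2}$. The closest earlier result is that of Klivans, O'Donnell and Servedio [9]. From Nazarov's surface area bound they obtain, for Gaussian inputs, an approximating polynomial of degree $O(\delta^{-2}\log M)$. The binary counterparts [10], [11] also depend polynomially on $1/\delta$. Applied to (1.1), this approach costs an exponential in a power of $S$. Probabilistic polynomials [12] agree with an AND gate with very high probability, but their values elsewhere are too large to give a bound in mean.

Our first result makes the exponent polylogarithmic in $S/\delta$. Let $\gamma$ be the standard Gaussian measure on $\mathbf R^n$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, let $0<\delta\le\frac12$, and let $F$ be the output sum of a CoRD network of size $S$ on $\mathbf R^n$. Then some two-layer perceptron of size at most*
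$$\exp\big(C(\log(Sn/\delta))^C\big)$$
*has an output sum $\tilde F$ with $\int|F-\tilde F|\,d\gamma\le\delta$.*

The exponent cannot be less than 2 (Section 2.5). Our second result has matching upper and lower bounds.

**Theorem 2.** *Let $n$ be even and sufficiently large, and let $n^3\le q\le2^{\sqrt n}$. Color $x\in\{0,\dots,q-1\}^n$ Black if $x_1x_2+x_3x_4+\dots+x_{n-1}x_n$ is odd, and White otherwise.*

*(a) The least size of a CoRD network implementing this coloring lies between $q^{\sqrt n/100}$ and $q^{3\sqrt n}$.*

*(b) If the output neuron merely forms the union of the CoRD regions, the size is at least $\frac12q^{n/40}$.*

*(c) An unrestricted three-layer perceptron of size $O(nq)$ implements the coloring.*

Both proofs rest on one recursion. A polytope is split into a smooth part and a boundary part of smaller mass. The boundary part is an average of sums of few polytopes, so the step can be repeated, and the error falls geometrically. The difficulty is to bound the boundary part *relative to the mass of the polytope*, which soon becomes extremely small. We do this for Gaussian inputs in §2 and for grids in §3.

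## §2 Removal of the CoRD Layer

In this section $L$ is an integer larger than a suitable absolute constant. Integrals and norms of functions are taken with respect to $\gamma$. We use three standard facts.

- Marginals of log-concave functions are log-concave [13].
- Conditioning $\gamma$ on a convex set does not increase the variance of any linear form [14].
- A nonnegative random variable with a log-concave density has mean at least its standard deviation [15].

### 2.1 *Smoothing algorithm*

Let $Q$ be a polytope with at most $e^L$ faces and with $\gamma(Q)\ge e^{-L}$. Let $c$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $Q$. Choose orthonormal coordinates in which $\Sigma$ is diagonal, with entries $0<\lambda_i\le1$. Put
$$\tau=L^{-59},\qquad \rho_i=\sqrt{1-\tau^2\lambda_i},\qquad x_i'=\rho_ix_i+\tau\sqrt{\lambda_i}\,z_i, \tag{2.1}$$
where $x$ and $z$ are independent with law $\gamma$. Thus we add little noise in the directions where $Q$ is thin.

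Define $Tf(x)=\mathbf E_zf(x')$. The pair $(x,x')$ is exchangeable, so $T$ is self-adjoint. It multiplies the Hermite polynomial of multi-index $\alpha$ by $\prod\rho_i^{\alpha_i}$. The smooth part of $1_Q$ will be $T1_Q$.

There are few thin directions. The conditioned measure has relative entropy $\log(1/\gamma(Q))\le L$ with respect to $\gamma$. Gaussians maximize entropy for a given covariance, so
$$|c|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le2L .$$
Let $V$ be spanned by the coordinates with $\lambda_i<\frac12$. For these, $\lambda_i-1-\log\lambda_i\ge\frac14\log(1/\lambda_i)$. Therefore
$$|c|^2\le2L,\qquad \det\Sigma_V\ge e^{-8L},\qquad \dim V\le12L. \tag{2.2}$$

### 2.2 *Correctness of the smoothing algorithm*

The first lemma is the main geometric step. It does not involve the dimension.

**Lemma 1.** *Let $K_s=\{y:u_j\cdot y\le b_j-s,\ 1\le j\le m\}$, where $m\le e^L$ and $|u_j|\le2$. Suppose that $\gamma(K_0)\ge e^{-L}$ and that $K_1$ contains a point $y_0$ with $|y_0|\le L$. Then, for $s=L^{-18}$,*
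$$\gamma(K_{s/2})\ge\exp(-L^{38}).$$

*Proof.* Put
$$\sigma=L^{-9},\quad \rho=\sqrt{1-\sigma^2},\quad \theta=L^{-3},\quad t=2L^4,\quad \Gamma=3L^{5/2}.$$
Call a subspace *listed* if it is spanned by at most $t$ of the $u_j$. Write $\pi_W$ for the orthogonal projection onto $W$. Call $y\in K_0$ *good* if

(i) $\Pr_{z\sim\gamma}[\rho y+\sigma z\in K_0]\ge e^{-L}/4$, and

(ii) $|(u_j-\pi_Wu_j)\cdot y|\le\Gamma\,\mathrm{dist}(u_j,W)$ for every $j$ and every listed $W$.

Let $B\subset K_0$ be the set where (i) fails. For independent Gaussian $y,z$, the probability that $y$ and $\rho y+\sigma z$ both lie in $B$ is at most $\gamma(B)e^{-L}/4$. By the Hermite expansion it is at least $\gamma(B)^2$. So $\gamma(B)\le e^{-L}/4$. Condition (ii) consists of at most $e^{3L^5}$ inequalities, each failing with probability at most $2e^{-\Gamma^2/2}$. Hence the good points have measure at least $e^{-L}/2$.

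*We claim that each good $y$ is within distance 1 of $K_s$.* Suppose not, and put $g_j=b_j-u_j\cdot y\ge0$. Then
$$\min_{|w|\le1}\max_j\,(u_j\cdot w-g_j+s)>0 .$$
By the minimax theorem there is a probability distribution on the indices $j$ such that, with $\bar u=\mathbf E_ju_j$,
$$|\bar u|+\mathbf E_jg_j<s. \tag{2.3}$$

If $\rho y+\sigma z\in K_0$, then (ii) with $W=0$ gives $\sigma u_j\cdot z\le g_j+2\sigma^2\Gamma$. So $\mathbf E_j(u_j\cdot z)^+\le\sigma+2\sigma\Gamma$. Also $|\bar u\cdot z|\le sL$, except with probability at most $2e^{-L^2/2}$. Using $|a|=2a^+-a$ and (i), we obtain
$$\Pr_z\big[\mathbf E_j|u_j\cdot z|\le\eta\big]\ge e^{-L}/8,\qquad\text{where }\eta=5\sigma\Gamma. \tag{2.4}$$

This forces the normals to lie near a listed subspace. To see it, suppose that every listed $W$ satisfies
$$\Pr_j[\mathrm{dist}(u_j,W)>4\eta/\theta]\ge4\theta. \tag{2.5}$$
Draw $j_1,\dots,j_t$ and $z$ independently, and consider the event that $|u_{j_l}\cdot z|\le\eta/\theta$ for all $l$. By (2.4) and Markov's inequality, its probability is at least $(1-\theta)^te^{-L}/8$.

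Now reveal the pairs $(j_l,\,u_{j_l}\cdot z)$ in order. By (2.5), at each step the new value has conditional standard deviation greater than $4\eta/\theta$ with probability at least $4\theta$. In that case it misses the required interval with probability at least $\frac12$. So the event has probability at most $(1-2\theta)^t\le(1-\theta)^te^{-2L}$, a contradiction.

Thus some listed $W$ violates (2.5), and $\mathbf E_j\mathrm{dist}(u_j,W)\le4\eta/\theta+8\theta$. Applying (ii) to a Gram–Schmidt basis of $W$ gives $|\pi_Wy|\le\Gamma\sqrt t$. Therefore
$$\bar u\cdot y=\bar u\cdot\pi_Wy+\mathbf E_j(u_j-\pi_Wu_j)\cdot y\le s\Gamma\sqrt t+\Gamma(4\eta/\theta+8\theta)=O(L^{-1/2}).$$
On the other hand, $y_0\in K_1$ and (2.3) give
$$\bar u\cdot y=\mathbf E_jb_j-\mathbf E_jg_j\ge1+\bar u\cdot y_0-s\ge1-sL-s.$$
This contradiction proves the claim.

Finally we show that few translations are needed, by the perceptron convergence argument [16]. For good $y$, choose $w^*$ with $|w^*|\le1$ and $y+w^*\in K_s$. Start from $w=0$. While $y+w$ violates some inequality $j$ of $K_{s/2}$, replace $w$ by $w-\frac s8u_j$. Since $u_j\cdot(w-w^*)>s/2$, each step lowers $|w-w^*|^2$ by at least $s^2/16$.

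The final $w$ therefore has $|w|\le2$, and it belongs to a fixed list of at most $(m+1)^{16/s^2}\le e^{17L^{37}}$ vectors. By Cauchy–Schwarz, $\gamma(A-w)\le e^{|w|^2/2}\gamma(A)^{1/2}$ for every measurable $A$. Hence
$$e^{-L}/2\le e^{17L^{37}+2}\,\gamma(K_{s/2})^{1/2},$$
and the lemma follows. ▮

**Lemma 2.** *For $Q$ and $x'$ as in Section 2.1, $\Pr[x\in Q,\ x'\notin Q]\le\gamma(Q)/4$.*

*Proof.* Write the faces of $Q$ as $a_j\cdot x\le b_j$ with $a_j^t\Sigma a_j=1$. Let $Q_s$ be the polytope with each $b_j$ replaced by $b_j-s$. Conditioned on $Q$, the variable $b_j-a_j\cdot x$ is nonnegative and log-concave with variance 1. Thus $c\in Q_1$.

Let $\gamma'$ be the product of the Gaussian on $V$ with mean $c_V$ and covariance $\Sigma_V$, and the standard Gaussian on $V^\perp$. With $v=\pi_Vx$,
$$\frac{d\gamma'}{d\gamma}=(\det\Sigma_V)^{-1/2}\exp\Big(\tfrac12|v|^2-\tfrac12(v-c_V)^t\Sigma_V^{-1}(v-c_V)\Big).$$
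By (2.2) and $\Sigma_V^{-1}\ge2I$, this ratio is at most $e^{4L+|c|^2}\le e^{6L}$ everywhere. By Markov's inequality, $(v-c_V)^t\Sigma_V^{-1}(v-c_V)\le24L$ on at least half the mass of $Q$. There the ratio is at least $e^{-12L}$. So $\gamma'(Q)\ge e^{-14L}$.

In coordinates that make $\gamma'$ standard, the normals have length at most $\sqrt2$, and $c$ has length at most $\sqrt{2L}$. Lemma 1, with $14L$ in place of $L$, now gives
$$\gamma(Q_{s_0})\ge e^{-6L}\gamma'(Q_{s_0})\ge\exp(-L^{39}),\qquad s_0=\tfrac12(14L)^{-18}.$$
The function $s\mapsto\gamma(Q_s)$ is log-concave. For $s=L^{-58}$ it follows that
$$\gamma(Q_s)\ge\gamma(Q)\exp(-L^{39}s/s_0)\ge\tfrac78\gamma(Q).$$

Each $a_j\cdot(x'-x)$ is centered Gaussian with variance at most $2\tau^2$. The probability that one of them exceeds $s$ is at most $e^{L-L^2/4}\le\gamma(Q)/8$. Outside this event, $x\in Q_s$ implies $x'\in Q$. ▮

For a function $h$ with $|h|\le1$, put
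$$\beta(h)=\sup_H\Big|\int_Hh\,d\gamma\Big|,$$
the supremum being over half-spaces. The next lemma says that if half-spaces do not detect $h$, then neither does $T$.

**Lemma 3.** *If $2\le n\le e^L$, $|h|\le1$ and $\beta(h)\le\exp(-L^{123})$, then $\|Th\|_2\le e^{-L}$.*

*Proof.* Write $\beta=\beta(h)$, and let $G(\zeta)=\int h(y)e^{\zeta\cdot y}d\gamma(y)$ for $\zeta\in\mathbf C^n$. For a real vector $\xi=|\xi|u$,
$$e^{i\xi\cdot y}=1+i|\xi|\int_0^\infty\big(e^{i|\xi|s}1_{u\cdot y>s}-e^{-i|\xi|s}1_{u\cdot y<-s}\big)\,ds .$$
Since $\min(\beta,e^{-s^2/2})\le\sqrt\beta\,e^{-s^2/4}$, we get $|G(i\xi)|\le4\sqrt\beta\,(1+|\xi|)$. Also $|G(\zeta)|\le e^{|\mathrm{Re}\,\zeta|^2/2}$. For real $a$, apply the three-lines theorem to $G(\omega a+i\xi)/(1+\omega)$ on the strip $0\le\mathrm{Re}\,\omega\le2$. This gives
$$|G(a+i\xi)|\le4\beta^{1/4}(1+|\xi|+|a|)\,e^{|a|^2}. \tag{2.6}$$

Let $T'$ be the smoothing operator with correlations $r_i=\rho_i$ on $V$ and $r_i=1/n$ on $V^\perp$. Split the Hermite expansion of $h$ according to whether the degree in $V^\perp$ exceeds $d=L^{120}$. On $V^\perp$ we have $\rho_i^2\le1-\tau^2/2$, so
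$$\|Th\|_2^2\le n^{2d}\|T'h\|_2^2+e^{-L^2/2}. \tag{2.7}$$

The kernel of $T'$ with respect to $\gamma$ is the product of the factors
$$(1-r_i^2)^{-1/2}\exp\Big(\frac{x_i^2}2-\frac{(r_iy_i-x_i)^2}{2(1-r_i^2)}\Big).$$
On $V$, write the Gaussian function of $y_i$ as a Fourier integral. On $V^\perp$, first extract the factor $\exp(r_ix_iy_i/(1-r_i^2))$, and then do the same. By (2.2), $\prod(1-r_i^2)^{-1/2}\le e^{L^2}$. We obtain
$$|T'h(x)|\le e^{L^2}e^{|\pi_Vx|^2/2}\,\mathbf E_\xi|G(a+i\xi)|.$$
Here $|a|\le2|x|/n$, and $\xi$ is a Gaussian vector with $\mathbf E|\xi|^2=\sum r_i^2/(1-r_i^2)\le e^{L^2}$.

Put $D=L^{122}$. Outside a set of measure $e^{-D/5}$, both $|\pi_Vx|^2$ and $|x|^2/n$ are at most $D$. There (2.6) gives $|T'h(x)|\le\beta^{1/4}e^{3D}$. Everywhere $|T'h|\le1$. Thus $\|T'h\|_2^2\le2e^{-D/5}$. Since $n^{2d}\le\exp(2L^{121})$, the lemma follows from (2.7). ▮

### 2.3 *Examples*

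Before completing the proof we illustrate Theorem 1.

First, it transfers correlation bounds. Fix $a>0$, and let $|h|\le1$ and $\beta(h)\le\exp(-n^a)$. Then there is $c=c(a)>0$ such that, for large $n$, every CoRD network of size at most $\exp(n^c)$ satisfies
$$\Big|\int hF\,d\gamma\Big|\le\exp(-n^c). \tag{2.8}$$
This follows on replacing $F$ by $\tilde F$ with $\delta=\frac12\exp(-n^c)$.

Take $h(x)=\cos|x|^2$. Integrating $e^{i|x|^2}$ first over the $n-1$ directions parallel to the boundary of a half-space gives
$$\beta(h)\le|1-2i|^{-(n-1)/2}=5^{-(n-1)/4}. \tag{2.9}$$
Since $\int h^2d\gamma\to\frac12$, no CoRD network of size $\exp(n^c)$ has an output sum within $\frac14$ of $h$ in mean. An unrestricted three-layer perceptron of polynomial size does. Its first layer forms staircase approximations to the $x_i^2$, and its second forms a staircase approximation to the cosine of their sum.

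Second, the theorem applies to maxout networks. Consider a linear combination of at most $S$ maxima, each of at most $S$ affine functions, with all coefficients bounded by $S$. The sublevel sets of each maximum are polytopes. Truncating and rounding the maxima therefore gives a CoRD network of size polynomial in $Sn/\delta$, with mean error $\delta$. So these networks, too, have two-layer approximations of quasi-polynomial size.

### 2.4 *Proof of Theorem 1*

By (1.1) it suffices to approximate a single polytope $P$ with $M$ faces, and then to use $M=S$ and $\delta/S^2$ in place of $\delta$. Put $t=\lceil\log_2(4/\delta)\rceil$ and $N=2^tM$. Choose $L=O(\log^2(Mn/\delta))$, large enough for the lemmas, with
$$n\le e^L,\qquad tN^te^{-L}\le\delta/4 .$$
Let $B=\exp(L^{123})$.

Suppose $|h|\le1$ and $\beta(h)\le1/B$. We show by induction on $l=0,\dots,t$ that every polytope $Q$ with $2^{t-l}M$ faces satisfies
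$$\Big|\int_Qh\,d\gamma\Big|\le2^{-l}\gamma(Q)+lN^le^{-L}. \tag{2.10}$$
This is clear for $l=0$. For $l\ge1$ it is clear if $\gamma(Q)<e^{-L}$.

Otherwise apply Section 2.1 to $Q$. For fixed $z$, the set $Q^z=\{x:x'\in Q\}$ is a polytope with as many faces as $Q$, and
$$1_Q=T1_Q+\mathbf E_z\big(1_{Q\setminus Q^z}-1_{Q^z\setminus Q}\big). \tag{2.11}$$
By Lemma 3, $|\int h\,T1_Q\,d\gamma|\le\|Th\|_2\le e^{-L}$.

Split each of the two differences according to the first face violated. This produces at most $N$ polytopes, each with $2^{t-l+1}M$ faces. By exchangeability and Lemma 2, their expected total measure is at most $\gamma(Q)/2$. Applying the induction hypothesis to them proves (2.10). In particular, $|\int_Ph\,d\gamma|\le\delta/2$.

Let $\mathcal C$ be the convex hull of the functions $\pm B1_H$, where $H$ is a half-space. By the Hahn–Banach theorem,
$$\mathrm{dist}_{L^1}(1_P,\mathcal C)=\sup_{|h|\le1}\Big(\int_Ph\,d\gamma-B\beta(h)\Big).$$
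The expression in parentheses is negative if $\beta(h)>1/B$, and is at most $\delta/2$ otherwise. So some member of $\mathcal C$ is within $3\delta/4$ of $1_P$.

Following Maurey [17], sample $\lceil16B^2/\delta^2\rceil$ terms of this convex combination independently and average them. The expected $L^1$ change is at most $\delta/4$. Some sample therefore gives a two-layer perceptron with error at most $\delta$ and size $O(B^2/\delta^2)$. ▮

### 2.5 *Optimality of the quasi-polynomial form*

Divide the coordinates into $O(\sqrt n)$ blocks of $O(\sqrt n)$ coordinates each. A net of the unit sphere gives, in each block $b$, a polytope with $n^{O(\sqrt n)}$ faces whose gauge is within a factor $1+n^{-3}$ of the Euclidean norm. Let $g_b$ be the square of this gauge, capped at $n^2$ and rounded down to a multiple of $n^{-2}$.

Each $e^{ig_b}$ is a combination of $O(n^4)$ indicators of polytopes, with coefficients of modulus at most 2. Multiplying over the blocks shows that $F=\cos\sum_bg_b$ is the output sum of a CoRD network of size $S=n^{O(\sqrt n)}$.

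Moreover $\sum_bg_b-|x|^2\to0$ in probability, so $\int F\cos|x|^2\,d\gamma\to\frac12$. By (2.9), every two-layer perceptron whose output sum is within $\frac14$ of $F$ in mean has size $e^{\Omega(n)}$. Hence the exponent of the logarithm in Theorem 1 cannot be less than 2.

## §3 CoRD Networks on a Grid

Let $X=\{0,\dots,q-1\}^n$, with $n$ and $q$ as in Theorem 2. Let $\chi$ be $+1$ on Black points and $-1$ on White points. It depends only on $x$ modulo 2.

As a function on $\mathbf F_2^n$, $\chi$ has all Fourier coefficients equal to $\pm2^{-n/2}$. The Fourier coefficients of the indicator of an affine subspace have absolute sum 1. Therefore
$$|\text{average of }\chi\text{ on an affine subspace of codimension }k|\le2^{k-n/2}. \tag{3.1}$$

We shall decompose the grid points of a polytope into sets that reduce modulo 2 to such subspaces. We use the flatness theorem of Banaszczyk, Litvak, Pajor and Szarek [18]:

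*If a convex body in $\mathbf R^d$ misses $\mathbf Z^d$, then some nonzero integer linear form varies by at most $C_0d^{3/2}$ on it, where $C_0$ is absolute.*

Branching on such a form is the idea of Lenstra's algorithm [19].

### 3.1 *Decomposition algorithm*

Let $P$ be a polytope with $M$ faces. Let $a_1,\dots,a_N$, with $N=M+n$, be its normals together with the coordinate vectors. A *piece* consists of an affine subspace $A$, spanned by its integer points, and a nonempty set
$$Q=\{x\in A\cap\mathbf Z^n:\ a_j\cdot x\in I_j,\ 1\le j\le N\}\subset X,$$
where the $I_j$ are intervals. Each piece carries a positive coefficient. Its *mass* is that coefficient times $|Q|$. We start from $P\cap X$, assumed nonempty, with $A=\mathbf R^n$ and coefficient 1.

Put $\varepsilon=q^{-1/20}$ and $\eta=\varepsilon/(4n)$. Given a piece, let $d=\dim A$ and identify $A\cap\mathbf Z^n$ affinely with $\mathbf Z^d$. Let $K$ be the convex hull of $Q$, so that $K\cap\mathbf Z^d=Q$.

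**Rule 1 (cut):**

Suppose every translate of $\eta K$ meets $\mathbf Z^d$. Then $2\eta K$ contains a set $R$ with one point in each class of $\mathbf Z^d$ modulo 2. Put $Q^-=\{x\in\mathbf Z^d:x+R\subset Q\}$, and write
$$1_Q=2^{-d}\sum_{x\in Q^-}1_{x+R}+2^{-d}\sum_{v\in R}1_{Q\setminus(Q^-+v)}. \tag{3.2}$$
Set the first sum aside. The set $Q^-+v$ is obtained from $Q$ by shortening the intervals $I_j$. So each difference in the second sum splits into at most $2N$ pieces, according to the first shortened interval missed and the side on which it is missed. These pieces replace $Q$, each with $2^{-d}$ times its coefficient.

**Rule 2 (slice):**

Otherwise some primitive integer form on $\mathbf Z^d$ takes at most
$$1+C_0n^{3/2}/\eta\le q^{9/10}$$
values on $Q$. This follows from the flatness theorem and $q\ge n^3$, or directly if $K$ is not full-dimensional. Replace $Q$ by its slices along this form. They have dimension $d-1$ and keep the coefficient of $Q$.

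Fix an integer $t\ge1$, and put
$$k=\lceil10t\log_q(2N)+t/2\rceil. \tag{3.3}$$
A piece is *stopped* once its history contains $t$ cuts or $k$ slices. Apply the rules until all remaining pieces are stopped.

### 3.2 *Correctness of the decomposition algorithm*

**Lemma 4.** *In Rule 1, $|Q^-|\ge(1-\varepsilon)|Q|$.*

*Proof.* The case $d=0$ is trivial. Let $d\ge1$. For each $y\in\mathbf R^d$ there is $z\in\mathbf Z^d$ with $y+z\in\eta K$. Then $sK+y+z\subset(s+\eta)K$ for $s\ge0$. Count lattice points and average over $y\in[0,1)^d$ to get
$$|(s+\eta)K\cap\mathbf Z^d|\ge s^d\,\mathrm{vol}\,K.$$
There is also $z\in\mathbf Z^d$ with $z-y\in\eta K$, and then $K+z\subset(1+\eta)K+y$. The same averaging gives $|Q|\le(1+\eta)^d\,\mathrm{vol}\,K$.

By convexity $Q^-$ contains $(1-2\eta)K\cap\mathbf Z^d$. Hence
$$|Q^-|/|Q|\ge\Big(\frac{1-3\eta}{1+\eta}\Big)^d\ge1-4\eta n=1-\varepsilon.$$
▮

**Lemma 5.** *For every polytope $P$ with $M$ faces and every $t\ge1$, with $k$ as in (3.3),*
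$$q^{-n}\Big|\sum_{x\in P\cap X}\chi(x)\Big|\le2^{k-n/2}+2q^{-t/20}.$$

*Proof.* The algorithm writes $1_{P\cap X}$ as a nonnegative combination of the sets put aside and the stopped pieces.

Consider a set $x+R$ put aside. The lattice of integer vectors parallel to $A$ is a direct summand of $\mathbf Z^n$. So reduction modulo 2 maps $x+R$ bijectively onto an affine subspace of dimension $d>n-k$. These sets have total mass at most $q^n$. By (3.1) they contribute at most $2^{k-n/2}q^n$ in absolute value.

Slicing preserves mass. By Lemma 4, cutting leaves at most the fraction $\varepsilon$ of it. So the pieces stopped after $t$ cuts have total mass at most $\varepsilon^tq^n$.

A cut multiplies the total coefficient by at most $2N$, and a slice multiplies it by at most $q^{9/10}$. So the pieces stopped after $k$ slices have total coefficient at most $(2N)^tq^{9k/10}$. Each has at most $q^{n-k}$ points, because its affine subspace projects injectively onto some $n-k$ coordinates. By (3.3), their total mass is at most
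$$(2N)^tq^{n-k/10}\le\varepsilon^tq^n .$$
Adding the three contributions proves the lemma. ▮

### 3.3 *Proof of the lower bounds in Theorem 2*

Suppose a CoRD network of size $S\le q^{\sqrt n/100}$ implements the coloring. Apply Lemma 5 to the polytopes in (1.1), with $t=\lfloor\sqrt n\rfloor$. For large $n$ we have $2N\le q^{\sqrt n/50}$, and hence $k\le n/4$. Since $q\le2^{\sqrt n}$, the bound of the lemma is at most $3q^{-t/20}$. As in the discriminator argument of [3],
$$1\le q^{-n}\sum_{x\in X}\chi(x)F(x)\le3S^2q^{-t/20}<1.$$
This contradiction proves the lower bound in (a).

For (b), let $P$ be a polytope whose grid points are all Black. Apply Rule 2, keeping the largest slice each time, until Rule 1 applies. Suppose this takes $j$ steps. Then $|P\cap X|\le q^{9j/10}q^{n-j}$. By Lemma 4 the last piece contains a set $x+R$, and (3.1) forces $j\ge n/2$. Thus $|P\cap X|\le q^{n-n/20}$.

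A CoRD region formed from $m$ neurons is a union of at most $m+1$ polytopes. To see this, list its half-spaces from the outside in and classify points by the first one they violate. So the Black points are covered by at most $S^2$ polytopes of the kind just considered. By Lemma 5 with $P=\mathbf R^n$, at least a third of the grid is Black. Hence $S^2\ge q^{n/20}/3$, which proves (b). ▮

### 3.4 *Optimality, and the unrestricted network*

For the upper bound in (a) we combine the familiar block construction for parity with Behrend's use of spheres [20].

Let $s=2\lceil\sqrt n/2\rceil$. Divide the pairs $(x_{2i-1},x_{2i})$ into $r\le\sqrt n+1$ blocks, each having at most $s$ coordinates. Up to sign, $\chi$ is a product of one function $h(u)\in\{\pm1\}$ for each block.

Within one block let
$$B_\rho=\{u:|u|^2\le\rho\},\qquad D_\rho=B_{\rho-1}\cup\{u:|u|^2=\rho,\ h(u)=1\}.$$
Then
$$h=\sum_{\rho=0}^{s(q-1)^2}\big(2\cdot1_{D_\rho}-1_{B_{\rho-1}}-1_{B_\rho}\big). \tag{3.4}$$
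Every nonempty set appearing here is cut out of the grid by the half-spaces $u\cdot v<|v|^2$, one for each omitted grid point $v$. Indeed, an included point $u$ satisfies $u\ne v$ and $|u|\le|v|$, so $u\cdot v<|v|^2$.

Multiply (3.4) over the blocks. This expresses $\chi$ as an integer combination of polytopes with total weight at most $(4sq^2)^r$. It uses at most $rq^s$ first-layer neurons. For large $n$ the size is at most $q^{3\sqrt n}$, which completes (a).

For (c), let $p(a)$ be the residue of $a$ modulo 2. For integers $a\ge0$ it is the alternating sum of the neurons $1_{a\ge1},1_{a\ge2},\dots$. Also
$$2p(ab)=p(a)+p(b)-p(a+b).$$
So $Y=\sum_ip(x_{2i-1}x_{2i})$ is a linear combination of $O(nq)$ first-layer neurons. The second layer computes $1_{Y\ge l}$ for $1\le l\le n/2$. The output sum $2p(Y)-1$ then has total weight $n+1$. ▮

## §4 Conclusions

For Gaussian inputs, a layer of CoRD neurons can be removed, with small mean error, at a quasi-polynomial cost in size. The cost is sometimes superpolynomial. On integer grids of side between $n^3$ and $2^{\sqrt n}$, the inner product modulo 2 separates three designs. Unions of CoRD regions need size $q^{\Omega(n)}$, weighted votes of CoRD regions need size $q^{\Theta(\sqrt n)}$, and an unrestricted second layer needs only size $O(nq)$.

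These results allow arbitrary weights in the first two layers, but they count the output weights in the size. We have not proved the corresponding statements for binary inputs, or for output weights that are free of charge. The best exponent in Theorem 1 also remains open. It is at least 2, and our proof, which was not optimized, gives 246.

## References

[1] C. Cabrelli, U. Molter, R. Shonkwiler, "A constructive algorithm to solve 'convex recursive deletion' (CoRD) classification problems via two-layer perceptron networks," *IEEE Transactions on Neural Networks* **11**, 811–816 (2000)

[2] R. Shonkwiler, "Separating the vertices of N-cubes by hyperplanes and its application to artificial neural networks," *IEEE Transactions on Neural Networks* **4**, 343–347 (1993)

[3] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, G. Turán, "Threshold circuits of bounded depth," *Journal of Computer and System Sciences* **46**, 129–154 (1993)

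[4] R. Eldan, O. Shamir, "The power of depth for feedforward neural networks," *Proceedings of COLT* (2016)

[5] A. Daniely, "Depth separation for neural networks," *Proceedings of COLT* (2017)

[6] T. S. Tomar, "Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth," arXiv:2612.00720 (2026)

[7] I. Safran, "Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks," arXiv:2608.23877 (2026)

[8] K. A. Hansen, V. V. Podolskii, "Polynomial threshold functions and Boolean threshold circuits," *Information and Computation* **240**, 56–73 (2015)

[9] A. Klivans, R. O'Donnell, R. Servedio, "Learning geometric concepts via Gaussian surface area," *Proceedings of FOCS* (2008)

[10] D. Kane, "The average sensitivity of an intersection of half spaces," *Proceedings of STOC* (2014)

[11] R. O'Donnell, R. Servedio, L.-Y. Tan, "Fooling polytopes," *Proceedings of STOC* (2019), arXiv:1808.04035

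[12] J. Aspnes, R. Beigel, M. Furst, S. Rudich, "The expressive power of voting polynomials," *Combinatorica* **14**, 135–148 (1994)

[13] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum* **34**, 335–343 (1973)

[14] H. J. Brascamp, E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis* **22**, 366–389 (1976)

[15] R. E. Barlow, A. W. Marshall, F. Proschan, "Properties of probability distributions with monotone hazard rate," *Annals of Mathematical Statistics* **34**, 375–389 (1963)

[16] A. Novikoff, "On convergence proofs on perceptrons," *Proceedings of the Symposium on the Mathematical Theory of Automata* **12**, 615–622 (1962)

[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique (1980–81)

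[18] W. Banaszczyk, A. Litvak, A. Pajor, S. Szarek, "The flatness theorem for nonsymmetric convex bodies via the local theory of Banach spaces," *Mathematics of Operations Research* **24**, 728–750 (1999)

[19] H. W. Lenstra, "Integer programming with a fixed number of variables," *Mathematics of Operations Research* **8**, 538–548 (1983)

[20] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proceedings of the National Academy of Sciences* **32**, 331–332 (1946)
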